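\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\x}{\bm x}
\newcommand{\vv}{\bm v}
\newcommand{\z}{\bm z}
\newcommand{\G}{\bm G}
\newcommand{\zero}{\bm 0}
\newcommand{\SSigma}{\bm\Sigma}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A One-Event Proof that the Boomerang Sampler is Exact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short and complete proof that the Boomerang Sampler of Bierkens, Grazzi, Kamatani and Roberts leaves its target distribution invariant. We condition on the first reflection, apply the product rule along one elliptical orbit, and integrate against the Gaussian reference measure. The argument needs no core for the generator, no approximation of the process, no expansion in the number of events and no time reversal. It covers the standard, factorised and subsampled samplers together, for every continuously differentiable potential that defines a probability distribution.
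\end{abstract}

\section{Introduction}

Piecewise deterministic Monte Carlo methods, such as the Bouncy Particle Sampler (BPS) \citep{BVD} and the Zig-Zag Sampler (ZZ) \citep{BFR}, owe much of their appeal to being exact even when the gradient of the log density is estimated from a subsample of the data. The Boomerang Sampler of \citet{BGKR}, which extends the Hamiltonian-BPS of \citet{Van}, is a method of this kind with elliptical trajectories.

The main result of \citet{BGKR}, although not displayed as a numbered theorem, is that the target $\mu$ is stationary for this sampler and for its factorised and subsampled versions. Their Appendix~A checks that $\int\mathcal L\psi\,\dd\mu=0$, where $\mathcal L$ is the generator and $\psi$ is differentiable with compact support. As they point out, it remains to show that these functions form a \emph{core}. This is the difficult part: the event rate has a kink and the reflection is discontinuous where the gradient vanishes, so one cannot simply differentiate the transition probabilities in the starting point.

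For samplers of this type there are three established ways to obtain a complete proof. The first is to control derivatives of the semigroup. \citet{DGM} do so for BPS by passing through smoothed processes; see also \citet{Hol}. \citet[Section~5]{DB} find a core for Boomerang Samplers on a Hilbert space, again starting from smoothed rates, under additional assumptions on the potential. The second way, followed by \citet{CPWF}, is to integrate by parts on the whole domain of the generator. It rests on semigroup theory and on the description of the extended generator by \citet[Theorem~26.14]{Dav}. The third way, and the most elementary that we know, is path reversal. \citet[Appendix~A]{CCLZ} expand the law of their Proximal BPS as a series in the number of jumps, and show that each term is unchanged when the path is reversed. Related path densities appear in \citet{CPS}. We also mention the derivation of the forward equation of BPS in the supplement of \citet{BVD}.

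In this paper we obtain stationarity from the law of a single event, which is the definition of the process. This simplifies matters in three respects.
\begin{enumerate}
\item We use no theory of generators, semigroups or martingales. The analytic tools are the product rule in one variable and Fubini's theorem.
\item We never write down the density of a path. There is thus no series, no reversal map on the event times and the initial state, and no product of rates to be matched.
\item One calculation treats all versions of the sampler, without conditions on the growth or the Hessian of the potential, or on the integrability of the event rate.
\end{enumerate}

The ingredients are classical. The first-event equation, and the principle that only regularity \emph{along the flow} matters, go back to \citet{Dav}. Our argument can be read as the second way above with its semigroup theory removed. \citet{DB} use the same equation to prove the Feller property; they too set refreshments aside at first, and bound the rate using the fact that reflections do not increase a norm. The cancellation at the end of our proof is the one behind the formal calculation of \citet{BGKR}. Our contribution is to observe that these ingredients suffice.

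We describe the samplers in Section~\ref{sec:sampler} and prove stationarity in Section~\ref{sec:stationary}. For completeness, Section~\ref{sec:scaling} recovers the event rate bounds in Proposition~3.1 of \citet{BGKR}.

\subsection*{Notation}
Points of $S=\R^d\times\R^d$ are written $\z=(\x,\vv)$. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $|\cdot|$, the operator norm is $\|\cdot\|$, and $a_+=\max(a,0)$. A map $R$ \emph{preserves} a measure $m$ if $\int h\circ R\,\dd m=\int h\,\dd m$ for all integrable $h$.

\section{The Boomerang Sampler}
\label{sec:sampler}

Let $\SSigma$ be positive definite. After a translation of the position, the reference measure is $\mu_0=\mathcal N(\zero,\SSigma)\otimes\mathcal N(\zero,\SSigma)$. The target is the probability measure
\[
\mu(\dd\z)=\rho(\z)\,\mu_0(\dd\z),\qquad \rho(\x,\vv)=e^{-U(\x)},
\]
where $U:\R^d\to\R$ is differentiable and includes the normalising constant.

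Each version of the sampler is specified by an unbiased estimator of $\nabla U$. By this we mean a probability measure $\nu$ on a set of indices, together with vectors $\G^i(\x)\in\R^d$, jointly measurable in $(i,\x)$, such that
\begin{equation}\label{eq:unbiased}
\int\G^i(\x)\,\nu(\dd i)=\nabla U(\x)\quad\text{for all }\x,
\qquad
\sup_i\sup_{|\x|\le r}|\G^i(\x)|<\infty\quad\text{for all }r.
\end{equation}
The standard sampler has a single index and $\G=\nabla U$, so that \eqref{eq:unbiased} holds for every $U\in C^1$.

Between events the state follows the flow
\[
\varphi_s(\x,\vv)=(\x\cos s+\vv\sin s,\ -\x\sin s+\vv\cos s).
\]
We reserve the notation $\z_s=(\x_s,\vv_s)=\varphi_s(\z)$ for this deterministic orbit; note that $\dd\x_s/\dd s=\vv_s$. The rate and the reflection belonging to index $i$ are
\[
\lambda_i(\z)=\langle\vv,\G^i(\x)\rangle_+,\qquad
R_i\z=\left(\x,\ \vv-\frac{2\langle\vv,\G^i(\x)\rangle}{|\SSigma^{1/2}\G^i(\x)|^2}\,\SSigma\G^i(\x)\right),
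\]
with $R_i\z=\z$ if $\G^i(\x)=\zero$. The total rate is $\lambda=\int\lambda_i\,\nu(\dd i)$. Starting from $\z$, the time $T$ and the index $I$ of the first reflection have law
\begin{equation}\label{eq:event}
\P(T\in\dd s,\ I\in\dd i)=F(s)\,\lambda_i(\z_s)\,\nu(\dd i)\,\dd s,
\qquad
F(s)=\P(T>s)=\exp\left(-\int_0^s\lambda(\z_r)\,\dd r\right).
\end{equation}
At time $T$ the process restarts from $R_I\z_T$ with fresh randomness.

Refreshments occur at the times of an independent Poisson process with constant rate $\lambda_{\mathrm{refr}}\ge0$. At such a time we apply a Markov kernel $Q$ and restart. The kernel keeps $\x$ fixed and updates $\vv$ in a way that leaves $\mathcal N(\zero,\SSigma)$ invariant. For the standard sampler it draws a new velocity from this distribution.

We need only the following elementary properties of the moves, which were noted by \citet{BGKR}.

\begin{lemma}[Symmetries]\label{lem:symmetry}
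The maps $\varphi_s$ and $R_i$ preserve $\mu_0$ and leave $H(\z)=|\SSigma^{-1/2}\x|^2+|\SSigma^{-1/2}\vv|^2$ unchanged. Each $R_i$ is an involution, and
\begin{equation}\label{eq:balance}
\lambda(\z)-\langle\vv,\nabla U(\x)\rangle=\int\lambda_i(R_i\z)\,\nu(\dd i).
\end{equation}
\end{lemma}

\begin{proof}
In the coordinates $(\SSigma^{-1/2}\x,\SSigma^{-1/2}\vv)$, the measure $\mu_0$ is standard Gaussian, $H$ is the squared norm and $\varphi_s$ is a rotation. For fixed $\x$, the map $R_i$ is the orthogonal reflection of the velocity along $\SSigma^{1/2}\G^i(\x)$, or the identity if this vector vanishes. This gives all claims except \eqref{eq:balance}, and shows that $R_i$ changes the sign of $\langle\vv,\G^i(\x)\rangle$. Since $a_+-a=(-a)_+$, we have $\lambda_i(\z)-\langle\vv,\G^i(\x)\rangle=\lambda_i(R_i\z)$. Now integrate over $i$.
\end{proof}

\subsection{Factorised Boomerang Sampler}

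Let $U\in C^1$ and let $\SSigma$ be diagonal. Take $\nu$ uniform on $\{1,\dots,d\}$ and $\G^i(\x)=d\,\partial_iU(\x)\,\bm e_i$, where $\bm e_i$ is the $i$-th unit vector. Then \eqref{eq:unbiased} holds, and $v_i$ changes sign at rate $(v_i\partial_iU(\x))_+$. This is the factorised sampler. To refresh the components at separate rates $\lambda_{\mathrm{refr},i}$, put $\lambda_{\mathrm{refr}}=\sum_i\lambda_{\mathrm{refr},i}$ and let $Q$ redraw one component, chosen with probabilities $\lambda_{\mathrm{refr},i}/\lambda_{\mathrm{refr}}$.

\subsection{Subsampling}
\label{sec:subsampling}

Suppose that the position has Lebesgue density proportional to $e^{-E}$, where $E=\frac1n\sum_{i=1}^nE^i$ with $E^i\in C^2$, and that $\SSigma^{-1}=\nabla^2E(\zero)$. Then $\nabla U(\x)=\nabla E(\x)-\nabla^2E(\zero)\x$. The naive and control variate estimators of \citet{BGKR} are
\begin{align*}
\widetilde\G^i(\x)&=\nabla E^i(\x)-\nabla^2E(\zero)\x,\\
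\widehat\G^i(\x)&=\nabla E^i(\x)-\nabla E^i(\zero)-\nabla^2E^i(\zero)\x+\nabla E(\zero).
\end{align*}
Both satisfy \eqref{eq:unbiased} with $\nu$ uniform on $\{1,\dots,n\}$. The algorithm proposes times at a dominating rate $\overline\lambda(s)$, draws a new index $i$ for each proposal, and accepts with probability $\lambda_i(\z_s)/\overline\lambda(s)$. By Poisson thinning, the first accepted pair has law \eqref{eq:event}.

The diffusion bridge sampler of \citet[Section~4.2]{BGKR} is both factorised and subsampled. Its index consists of a coordinate $k$ and a uniform time $\tau$, and $\G^{(k,\tau)}$ is $d\,\bm e_k$ times the corresponding estimate of $\partial_kU$. For a $C^2$ drift this estimate is continuous in $(\tau,\x)$, and $\tau$ ranges over a compact interval, so \eqref{eq:unbiased} holds here too.

\section{Stationary distribution}
\label{sec:stationary}

\begin{theorem}\label{thm:main}
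Assume \eqref{eq:unbiased}. From every initial state, the Boomerang Sampler almost surely has finitely many events in each bounded time interval. If the initial state has law $\mu$, then so does the state at every time $t\ge0$.
\end{theorem}

\begin{proof}
Until the last step we consider the process without refreshments.

\emph{The process is well defined.}
Since $H$ is conserved, the path stays in a bounded set, on which $\lambda\le c$ for some $c>0$. The $k$-th waiting time is the time needed for the integrated rate to reach an independent standard exponential variable $\xi_k$. It is therefore at least $\xi_k/c$, and $\sum_k\xi_k=\infty$ almost surely. Let $P_t(\z,A)$ denote the transition probabilities, which by construction are jointly measurable in $(t,\z)$.

\emph{Along one orbit.}
Fix $t>0$ and a bounded Borel set $A\subset S$, and put $u_s=P_{t-s}(\cdot,A)$ for $0\le s\le t$. Fix also $\z\in S$, with orbit $\z_s$ and survival function $F$, and consider
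\[
a(s)=F(s)\,u_s(\z_s),\qquad b(s)=\rho(\z_s)/F(s).
\]
The process started at $\z_s$ runs for a time $r-s$ without reflecting with probability $F(r)/F(s)$. Conditioning on its first reflection and multiplying by $F(s)$ thus gives
\begin{equation}\label{eq:first}
a(s)=F(t)\ind_A(\z_t)+\int_s^tF(r)\int\lambda_i(\z_r)\,u_r(R_i\z_r)\,\nu(\dd i)\,\dd r .
\end{equation}
The integrand is bounded and does not depend on $s$, so $a$ is Lipschitz on $[0,t]$. So is $b(s)=\exp\big(\int_0^s\lambda(\z_r)\,\dd r-U(\x_s)\big)$, because $\lambda$ and $\nabla U$ are bounded on the orbit. By \eqref{eq:first} and \eqref{eq:balance} respectively, for almost every $s$,
\[
a'(s)=-F(s)\int\lambda_i(\z_s)\,u_s(R_i\z_s)\,\nu(\dd i),
\qquad
b'(s)=b(s)\int\lambda_i(R_i\z_s)\,\nu(\dd i).
\]
Define $h_{s,i}=\rho\,\lambda_i\,(u_s\circ R_i)$. As $R_i$ is an involution that fixes the position, $h_{s,i}\circ R_i=\rho\,(\lambda_i\circ R_i)\,u_s$. Integrating $(ab)'=ab'+a'b$ over $[0,t]$ therefore yields
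\begin{equation}\label{eq:key}
(\rho\ind_A)(\varphi_t\z)-\rho(\z)P_t(\z,A)
=\int_0^t\!\!\int\big[h_{s,i}(R_i\varphi_s\z)-h_{s,i}(\varphi_s\z)\big]\,\nu(\dd i)\,\dd s .
\end{equation}

\emph{Averaging over orbits.}
We have $0\le u_s\le1$. By conservation of $H$, the function $u_s\circ R_i$ vanishes outside the bounded set $\{H\le\sup_AH\}$. Hence $h_{s,i}$ is bounded uniformly in $s$ and $i$, and Fubini's theorem applies when we integrate \eqref{eq:key} against $\mu_0(\dd\z)$. Since $\varphi_s$ and $R_i$ preserve $\mu_0$, the right side integrates to zero and the left side to $\mu(A)-\mu P_t(A)$. This holds for all bounded Borel sets $A$, so $\mu P_t=\mu$.

\emph{Refreshments.}
Under $\mu$ the velocity has law $\mathcal N(\zero,\SSigma)$ and is independent of the position, so $\mu Q=\mu$. There are finitely many refreshment times $\tau_1<\dots<\tau_k$ in $[0,t]$, with finitely many reflections in each of the intervals that they delimit. Conditionally on these times, the state at time $t$ has law
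\[
\mu P_{\tau_1}QP_{\tau_2-\tau_1}\cdots QP_{t-\tau_k}=\mu.\qedhere
\]
\end{proof}

\begin{remark}[On the absence of a core]
A proof by the generator needs $\int\mathcal Lu_s\,\dd\mu=0$, and a core serves to approximate $u_s$ by smooth functions. Our $u_s$ may be discontinuous. We only differentiate $s\mapsto u_s(\z_s)$, in which the starting point advances along the orbit while the remaining time decreases. This is possible because $s$ enters the right side of \eqref{eq:first} only as a limit of integration.
\end{remark}

\section{Scaling for large data sets}
\label{sec:scaling}

This section is independent of Theorem~\ref{thm:main}. The idea is that of \citet[Section~3.1]{BGKR}; we only note that one Taylor expansion gives all three of their bounds.

In the setting of Section~\ref{sec:subsampling}, write $E^i=-n\ell_i$. Suppose that every $\nabla^2\ell_i$ is $L$-Lipschitz in operator norm, as is the case for some $L$ when the third derivatives are uniformly bounded. The Taylor remainder $\bm r_i(\x)=\nabla E^i(\x)-\nabla E^i(\zero)-\nabla^2E^i(\zero)\x$ then has norm at most $\frac12nL|\x|^2$, and
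\[
\widehat\G^i(\x)=\nabla E(\zero)+\bm r_i(\x),\qquad
\widetilde\G^i(\x)=\nabla E^i(\zero)+\big(\nabla^2E^i(\zero)-\nabla^2E(\zero)\big)\x+\bm r_i(\x).
\]
Moreover $\nabla U$ is the average of the $\widehat\G^i$. The Cauchy--Schwarz inequality now gives the following.

\begin{proposition}
Under this assumption, for $|\x|,|\vv|\le r$,
\[
\langle\vv,\nabla U(\x)\rangle_+\le\max_i\langle\vv,\widehat\G^i(\x)\rangle_+\le r\big(|\nabla E(\zero)|+\tfrac12nLr^2\big).
\]
If also $|\nabla\ell_i(\zero)|\le L$ and $\|\nabla^2\ell_i(\zero)\|\le L$ for all $i$, then $\langle\vv,\widetilde\G^i(\x)\rangle_+\le nLr(1+2r+\tfrac12r^2)$.
\end{proposition}

For $r=\delta n^{-\eta}$ with $\eta\ge0$, these bounds are $\mathcal O\big(n^{-\eta}(|\nabla E(\zero)|+n^{1-2\eta})\big)$ and $\mathcal O(n^{1-\eta})$, which gives Proposition~3.1 of \citet{BGKR}. Some additional condition for the naive estimator is implicit there. Indeed, moving a large linear term from $\ell_1$ to $\ell_2$ makes $\widetilde\G^1$ arbitrarily large without changing $E$ or any third derivative.

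\section{Conclusion}

We proved that the standard, factorised and subsampled Boomerang Samplers are exact by integrating the single identity \eqref{eq:key}. No derivative of the rates or of the reflections is taken, and for this reason the proof extends readily to the settings of Appendix~\ref{app:extensions}.

The longer methods discussed in the introduction give further information, such as a core or the adjoint semigroup, which is useful in studying convergence to equilibrium. We have not addressed ergodicity, nor the heuristic analysis of scaling with dimension in \citet{BGKR}.

\appendix

\section{Extensions}
\label{app:extensions}

\subsection{Locally Lipschitz potentials}

Theorem~\ref{thm:main} remains true if $U$ is only locally Lipschitz, as for a Laplace prior, and the identity in \eqref{eq:unbiased} holds for almost every $\x$. By Rademacher's theorem there is a Lebesgue null Borel set $N$ outside which $U$ is differentiable and the identity holds. Since $\varphi_s$ preserves $\mu_0$, Fubini's theorem shows that for $\mu_0$-almost every $\z$ we have $\x_s\notin N$ for almost every $s$. For such $\z$ the function $b$ is Lipschitz with the derivative stated in the proof. Thus \eqref{eq:key} holds $\mu_0$-almost everywhere, which is all that the remaining steps use.

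\subsection{Bouncy Particle and Zig-Zag Samplers}

Take $\SSigma=\bm I$, $\varphi_s(\x,\vv)=(\x+s\vv,\vv)$ and $\mu_0=\dd\x\otimes\gamma(\dd\vv)$. Here $\gamma$ is a rotation invariant distribution for BPS and the uniform distribution on $\{-1,1\}^d$ for ZZ, and $Q$ leaves $\gamma$ invariant. The flow and the reflections again preserve $\mu_0$, and \eqref{eq:balance} is unchanged. In the absence of refreshments the speed is conserved. A path therefore stays in a bounded set up to time $t$, and all the functions $h_{s,i}$ vanish outside one bounded set, which has finite $\mu_0$-measure. These were the only two uses of $H$, so the proof of Theorem~\ref{thm:main} applies to both samplers, with or without subsampling.

\begin{thebibliography}{99}

\bibitem[Bierkens et~al.(2019)]{BFR}
J.~Bierkens, P.~Fearnhead and G.~O. Roberts.
The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data.
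\emph{Annals of Statistics}, 47(3):1288--1320, 2019.

\bibitem[Bierkens et~al.(2020)]{BGKR}
J.~Bierkens, S.~Grazzi, K.~Kamatani and G.~O. Roberts.
The Boomerang Sampler.
In \emph{International Conference on Machine Learning}, 2020. arXiv:2006.13777.

\bibitem[Bouchard-C\^ot\'e et~al.(2018)]{BVD}
A.~Bouchard-C\^ot\'e, S.~J. Vollmer and A.~Doucet.
The Bouncy Particle Sampler: a nonreversible rejection-free Markov chain Monte Carlo method.
\emph{Journal of the American Statistical Association}, 113(522):855--867, 2018.

\bibitem[Chen et~al.(2026)]{CCLZ}
F.~Chen, S.~Chewi, J.~Lu and M.~S. Zhang.
Accelerated high-accuracy sampling from a warm start via the Proximal Bouncy Particle Sampler.
arXiv:2609.06905, 2026.

\bibitem[Chevallier et~al.(2024)]{CPWF}
A.~Chevallier, S.~Power, A.~Q. Wang and P.~Fearnhead.
PDMP Monte Carlo methods for piecewise smooth densities.
\emph{Advances in Applied Probability}, 2024. arXiv:2111.05859.

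\bibitem[Chevallier et~al.(2025)]{CPS}
A.~Chevallier, S.~Power and M.~Sutton.
Towards practical PDMP sampling: Metropolis adjustments, locally adaptive step-sizes, and NUTS-based time lengths.
arXiv:2503.11479, 2025.

\bibitem[Davis(1993)]{Dav}
M.~H.~A. Davis.
\emph{Markov Models and Optimization}.
Chapman \& Hall, 1993.

\bibitem[Dobson and Bierkens(2022)]{DB}
P.~Dobson and J.~Bierkens.
Infinite dimensional piecewise deterministic Markov processes.
arXiv:2205.11452, 2022.

\bibitem[Durmus et~al.(2021)]{DGM}
A.~Durmus, A.~Guillin and P.~Monmarch\'e.
Piecewise deterministic Markov processes and their invariant measures.
\emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 57(3):1442--1475, 2021.

\bibitem[Holderrieth(2021)]{Hol}
P.~Holderrieth.
Cores for piecewise-deterministic Markov processes used in Markov chain Monte Carlo.
arXiv:1910.11429, version of January 2021.

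\bibitem[Vanetti et~al.(2017)]{Van}
P.~Vanetti, A.~Bouchard-C\^ot\'e, G.~Deligiannidis and A.~Doucet.
Piecewise-deterministic Markov chain Monte Carlo.
arXiv:1707.05296, 2017.

\end{thebibliography}

\end{document}
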